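# Resolution Limits of 20 Questions Search for Slow and Fast Moving Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive search, with $n$ queries and measurement-dependent noise, for a target that crosses the $d$-dimensional unit cube at an unknown velocity bounded by $v_+$. For $nv_+=o(\sqrt n)$, Zhou and Hero stated that the optimal resolution $\delta^*$ satisfies $-2d\log\delta^*\approx nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)$. We show that this value is achievable, up to a logarithmic term, at speeds as large as $1/2$. For nonsingular measurement-independent noise we find the exact third-order term, $\frac12\log n-d\log(nv_+)$. When the noise grows with the query size, the Gaussian approximation is not the limit for slow targets. The second-order term is instead $\kappa(\varepsilon)/v_+$, where $\kappa$ is the value of a continuous-time variational problem, and the strong converse holds if and only if $nv_+\to\infty$.

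**Keywords:** Measurement-dependent noise, moving target, second-order asymptotics, third-order asymptotics, strong converse

## 1. Introduction

In the game of 20 questions, a questioner uses yes/no queries to identify a secret held by an oracle. Rényi [2] let the answers be wrong at random, which turns the game into an estimation problem. If the secret is the location of a target, each query names a region and asks whether the target is in it. Kaspi, Shayevitz and Javidi [3] let the noise depend on the size of the region, and they also let the target move.

This paper concerns non-adaptive procedures, which choose all regions before any answer arrives. The target has an unknown initial location and an unknown constant velocity. We ask for the smallest resolution $\delta^*$ to which $n$ queries determine its path, with failure probability at most $\varepsilon$.

### 1.1 Main Contributions

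The main theorem of Zhou and Hero [1] states that
$$-2d\log\delta^*=nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)+O(\max\{nv_+,\log n\})\tag{1}$$
if $nv_+=O(n^\beta)$ with $\beta<1/2$. For $1/2\le\beta<1$ it gives $nC+O(nv_+)$. We sharpen and correct this result.

- Theorem 1 removes the penalty of order $nv_+$ from the achievability bound. For nonsingular measurement-independent noise, it determines $-2d\log\delta^*$ to within $O(\log\log n)$.
- Theorem 2 shows that measurement-dependent noise gives a *gain* of order $\min\{n,1/v_+\}$, and no more up to $O(\sqrt n)$. This gain exceeds $\sqrt n$ throughout the regime of (1).
- Theorem 3 determines the coefficient of the gain for $nv_+=n^\beta$, $0<\beta<1/2$.

### 1.2 Comparison with Most Related Works

The first-order bounds of [3] for a moving target meet as the speed tends to zero. The journal version [4] of [1] treats piecewise constant velocities, and [6] surveys the area. Sun et al. [5] treat several targets. For one target, their Theorem 4 gives the Gaussian approximation with an achievability loss of $nv_++4d\log n$, and states a converse with remainder $O(\log n)$. Section 3.4 explains why such a converse fails for slow targets.

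We use several known ideas.

- Queries made of randomly labeled cells come from [3,4].
- The random coding union bound and the change-of-measure converse are from [7]. The use of the reverse channel to gain $\frac12\log n$ is from [8].
- Abandoning some messages to help the others defeats the strong converse under an average power constraint [8,10]. Here a moving target limits how long a region can be abandoned.
- Our Fourier estimates are discrete-time relatives of the velocity averaging lemma [11].
- The choice of scale in Section 4.4 is the usual energy increment argument.

## 2. Problem Formulation

### Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\Phi$ is the standard Gaussian distribution function. A *box* is a product of intervals. A *step function* is constant on each member of a finite partition into boxes. For a function $h$ on $[0,1]^d$, the mean $\bar h$, the variance $\operatorname{Var}h$ and the norms refer to Lebesgue measure. Constants $c$ may change from line to line. They do not depend on $n$, $v_+$ or the target, and $n$ is assumed large.

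### 2.1 System Model

Let $\ell(z)=\operatorname{dist}(z,2\mathbb Z)$, applied coordinatewise to vectors. The target has parameter $\theta=(s,v)\in\Theta=[0,1]^d\times[-v_+,v_+]^d$. It is reflected at the walls, so its location at time $t$ is
$$x_t(\theta)=\ell(s+tv).$$
We assume $n^{-b}\le v_+\le1/2$ for an arbitrary fixed integer $b\ge2$. The uniform distribution on $\Theta$ is denoted by $\mu$. The query at time $t\in[n]$ is a measurable set $\mathcal A_t\subseteq[0,1]^d$, and its correct answer is $X_t=\mathbb 1\{x_t(\theta)\in\mathcal A_t\}$.

### 2.2 The Measurement-Dependent Channel

Given the queries and $\theta$, the responses $Y_t$ are independent, with laws $W_{|\mathcal A_t|}(\cdot|X_t)$ on a finite alphabet. We assume that for each $q\in[0,1]$ there is a constant $c_q$ such that $\|W_{q'}-W_q\|_\infty\le c_q|q'-q|$ for all $q'$.

### 2.3 Definition of the Fundamental Limit

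Put $\rho(\theta,\theta')=\max_{t\in\{0,\dots,n\}}\|x_t(\theta)-x_t(\theta')\|_\infty$.

**Definition 1.** An $(n,d,\delta,\varepsilon)$-procedure consists of queries $\mathcal A_1,\dots,\mathcal A_n$ and an estimator $\hat\theta(Y^n)\in\Theta$ such that
$$\Pr\{\rho(\hat\theta,\theta)>\delta\}\le\varepsilon\quad\text{for every probability density of }\theta.$$
The queries and the estimator may depend on a random seed that is independent of $\theta$.

Let $\delta^*$ be the infimum of the achievable $\delta$. We write
$$L=-2d\log\delta,\qquad L^*=-2d\log\delta^*.$$

As in [4,5], the criterion compares actual locations. The formula printed in [1] compares the unreflected lines $s+tv$, but these are not identifiable, since $(0,v)$ and $(0,-v)$ give the same path. Random queries are allowed explicitly in [3] and are used by the algorithms of [4,5]. Proposition 4 treats the reading in which they are forbidden.

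## 3. Main Results and Discussions

### 3.1 Preliminaries

Let $Q_{a,q}$ be the output law of $W_q$ under a $\mathrm{Bern}(a)$ input. Define
$$\imath_{a,q}(x;y)=\log\frac{W_q(y|x)}{Q_{a,q}(y)},\qquad I(a,q)=\mathbb E[\imath_{a,q}(X;Y)],\qquad C=\max_pI(p,p).$$
We set $\imath_{a,q}(x;y)=-\infty$ when $W_q(y|x)=0$. Assume $C>0$, and let $\mathcal P\subset(0,1)$ be the set of maximizers. Put $\mathrm V_p=\operatorname{Var}[\imath_{p,p}(X;Y)]$.

Call $W_p$ *nonsingular* if $W_p(y|0)$ and $W_p(y|1)$ are positive and different for some $y$. Set $\nu_p=1/2$ in that case and $\nu_p=0$ otherwise. Finally, let
$$T=\min\{n,1/v_+\}.$$

### 3.2 Third-Order Asymptotics

**Theorem 1.** Let $\varepsilon\in(0,1)$ and $p\in\mathcal P$. Then
$$L^*\ge nC+\sqrt{n\mathrm V_p}\,\Phi^{-1}(\varepsilon)+\nu_p\log n-d\log(nv_+)-2d\log\log n-O(1).\tag{2}$$
If $W_q$ does not depend on $q$ and is nonsingular, then
$$L^*=nC+\sqrt{n\mathrm V_p}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n-d\log(nv_+)+O(\log\log n).\tag{3}$$

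### 3.3 Second-Order Asymptotics

**Theorem 2.** For every $\varepsilon\in(0,1)$,
$$L^*\le nC+c(T+\sqrt n).\tag{4}$$
If some $p\in\mathcal P$ is not a local maximizer of $q\mapsto I(p,q)$, then there is a constant $c_0>0$ such that
$$L^*\ge nC+c_0T-c\sqrt n.\tag{5}$$
In that case $L^*/n\to C$ if and only if $nv_+\to\infty$.

To identify the coefficient of $T$, we use a regularity condition.

**(R)** The entries of $W_q$ are positive and continuously differentiable on $[0,1]$, and $\gamma:=\partial_aI(a,p)|_{a=p}\neq0$ for some $p\in\mathcal P$.

Since $p$ maximizes $I(p,p)$, we have $\partial_qI(p,q)|_{q=p}=-\gamma$. Thus (R) implies the hypothesis of (5). Condition (R) holds for every binary symmetric channel whose crossover probability lies in $(0,1/2]$ and has a continuous positive derivative in $q$. This includes the example plotted in [1], which has crossover probability $0.1+0.4q$.

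A *profile* is a step function $a:[0,\alpha]\times[0,1]^d\to[0,1]$ with any finite horizon $\alpha$. It prescribes the local density of the query at rescaled time $\tau=tv_+$. Let $\bar a(\tau)$ be its spatial mean. Its *gain* at $(s,u)\in[0,1]^d\times[-1,1]^d$ is
$$G_a(s,u)=\int_0^\alpha\Big[I\big(a(\tau,\ell(s+\tau u)),\bar a(\tau)\big)-C\Big]\,d\tau.$$
Define
$$\kappa(\varepsilon)=\sup\big\{k:\text{ some random profile has }\Pr\{G_a(s,u)<k\}\le\varepsilon\text{ for all }(s,u)\big\}.$$
This nondecreasing function depends only on $d$ and the channel.

**Theorem 3.** Assume (R). Then $0<\kappa(\varepsilon)<\infty$ for all $\varepsilon\in(0,1)$. If $nv_+\to\infty$ and $nv_+=o(\sqrt n/\log n)$, then
$$\kappa(\varepsilon-)\le\liminf_n v_+(L^*-nC)\le\limsup_n v_+(L^*-nC)\le\kappa(\varepsilon+).$$
In particular, for all but at most countably many $\varepsilon$,
$$L^*=nC+\frac{\kappa(\varepsilon)+o(1)}{v_+}.$$

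### 3.4 Discussions

Under (R), the results for $L^*-nC$ compare as follows. The middle row is for continuity points of $\kappa$.

| $nv_+$ | Stated in [1] | Proved here |
|---|---|---|
| $1$ | $\sqrt{n\mathrm V}\Phi^{-1}(\varepsilon)+O(\log n)$ | positive, of order $n$ |
| $n^\beta$, $0<\beta<\frac12$ | $\sqrt{n\mathrm V}\Phi^{-1}(\varepsilon)+O(n^\beta)$ | $(\kappa(\varepsilon)+o(1))\,n^{1-\beta}$ |
| $n^\beta$, $\frac12\le\beta<1$ | $O(n^\beta)$ | $O(\sqrt n)$ |

The disagreement comes from dependence between the answers. Under $\mu$, each $X_t$ is Bernoulli with parameter $|\mathcal A_t|$. However, the answers can stay correlated for about $T$ steps, so the Berry–Esseen theorem does not apply to the sum of their information densities. The questioner can neglect a small region for that long. This shrinks the queries and reduces the noise for every target outside the region.

For any one density of $\theta$ the seed can be frozen, so nonrandom queries already attain (5) under the uniform prior. Requiring one nonrandom query sequence to serve all densities does not restore (1) either.

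**Proposition 4.** Assume (R), $\mathcal P=\{p\}$ and $\varepsilon>1/2$. Every procedure with nonrandom queries has
$$L\le nC+\sqrt{n\big(\mathrm V_p-\gamma^2p(1-p)\big)}\,\Phi^{-1}(\varepsilon)+o(\sqrt n).$$

## 4. Proofs

Only $L\ge nC/2$ is relevant, so $\delta$ is exponentially small throughout. We use two elementary facts.

First, $\mathbb E[\imath_{a,q}(X;Y)^2]\le3$. Indeed, $\imath$ is the difference of the nonnegative variables $-\log P(X)$ and $-\log P(X|Y)$, and each has second moment at most $8/e^2$.

Second, suppose that $l$ lines meet a convex planar region and $l'$ pairs of them cross in it. Then they cut the region into at most $1+2l+4l'$ faces of all dimensions. This follows by inserting the lines one at a time.

### 4.1 Geometry of the Paths

**Lemma 1.**

(i) For all $\theta,\theta'$, there is a coordinate in which $x_t(\theta)$ and $x_t(\theta')$ differ by at least $\rho(\theta,\theta')/100$ for at least $n/4$ times $t\in[n]$.

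(ii) For $r<1/200$, every $\rho$-ball of radius $r$ has $\mu$-measure at most $(cr^2/(nv_+))^d$.

*Proof.* It suffices to treat $d=1$. Put $w_t^\pm=(s\pm s')+t(v\pm v')$. Then
$$|x_t(\theta)-x_t(\theta')|=\min\{\ell(w_t^+),\ell(w_t^-)\}.$$
Let $M=\min_\pm\max_{0\le t\le n}\ell(w_t^\pm)$, so that $\rho\le M\le1$. Fix a sign, let $\omega=|v\pm v'|$, and count the times with $\ell(w_t^\pm)<M/100$.

There are none if $M=0$ or $n\omega<M/2$, because $\ell$ is 1-Lipschitz. Otherwise the progression comes within $M/100$ of at most $n\omega/2+2$ even integers. The count is then at most
$$\Big(\frac{n\omega}2+2\Big)\Big(\frac M{50\omega}+1\Big)\le\frac{n\omega}2+0.09n+2.$$
Since $|v+v'|+|v-v'|\le1$, the two signs together exclude at most $0.68n+4\le3n/4$ times. This proves (i), and it also shows $M\le100\rho$.

If $\rho\le r$, one of the two progressions therefore stays within $100r<1/2$ of $2\mathbb Z$. Its step is at most 1, so it stays near a single even integer. For that sign, $|v\pm v'|\le200r/n$ and $\ell(s\pm s')\le100r$. This gives (ii). ∎

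### 4.2 Achievability

We use cells much wider than the desired resolution. Let
$$\Delta=\frac{n\delta}{K\log n},$$
where $K$ is a large constant. At each time, partition space by a cubic grid of mesh $\Delta$ with an independent uniform shift. The *itinerary* of a parameter is the sequence of cells it visits at times $1,\dots,n$. Fix the true parameter $\theta$. An itinerary is *near* if it agrees with that of $\theta$ at two or more times, and *far* otherwise.

**Lemma 2.**

(i) There are at most $N=c\,e^L(nv_+\log^2n)^d$ itineraries.

(ii) There are $O(n^{6d+2})$ near itineraries.

(iii) For large $K$, the following holds with probability at least $1-1/n$. Every $\theta'$ with $\rho(\theta,\theta')>\delta$ is in a different cell from $\theta$ for at least $(K\log n)/1600$ times $t>n/8$.

*Proof.* We count in one coordinate. The itinerary is constant on the faces cut out by the lines $s'+tv'=z$, where $\ell(z)$ is a grid point at time $t$. An interval of length $l\ge\Delta$ contains $O(l/\Delta)$ such values $z$.

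(i) At time $t$, $O((1+tv_+)/\Delta)$ lines meet the parameter rectangle. Along one of them, $v'$ varies by at most $\min\{2v_+,1/t\}$. That line therefore crosses $O(n\min\{v_+,1/t\}/\Delta)$ lines of any other given time. In total there are $O(n^3v_+/\Delta^2)$ lines and crossings, and hence that many faces. Now take the $d$-th power.

(ii) Fix two times of agreement. At each of them, $s'+tv'$ lies in one of $O(n)$ intervals of length $2\Delta$. This confines $(s',v')$ to $O(n^2)$ parallelograms. On each parallelogram, every form $s'+t'v'$ with $t'\in[n]$ varies by $O(n\Delta)$. So each meets $O(n^2)$ lines and contains $O(n^4)$ faces. Take the $d$-th power and sum over the pairs of times.

(iii) For each $t$, record whether $x_t(\theta')-x_t(\theta)$ is at least $\delta/100$, at most $-\delta/100$, or neither. This pattern is determined by $O(n^2)$ lines, so there are $O(n^4)$ patterns per coordinate. The patterns do not depend on the shifts.

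By Lemma 1(i), if $\rho(\theta,\theta')>\delta$, then in some coordinate the pattern has at least $n/8$ entries of the first two kinds at times $t>n/8$. Fix such a pattern. At each of these times, a grid point falls within $\delta/100$ of $x_t(\theta)$ on the indicated side with probability $\delta/(100\Delta)$, independently across times. Such a point separates $\theta$ from every $\theta'$ with that pattern.

The expected number of these events is at least $(K\log n)/800$. By the Chernoff bound, fewer than $(K\log n)/1600$ occur with probability at most $n^{-K/6400}$. A union bound over the patterns finishes the proof. ∎

**The queries.** Fix $p\in\mathcal P$. Let $a_1,\dots,a_n$ belong to a fixed finite set of step functions $[0,1]^d\to[0,1]$, with $a_t\equiv p$ for $t>n/8$. At each time, give each cell an independent mark that is uniform on $(0,1)$. Let $\mathcal A_t$ consist of the points $x$ whose cell has a mark below $a_t(x)$.

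The size $|\mathcal A_t|$ has mean $\bar a_t$ and variance at most $\Delta^d$. Replacing the channel at each time $t$ by $W_{\bar a_t}$ thus changes every probability by $O(n\Delta^{d/2})$. This is exponentially small, and we make the replacement from now on.

A *candidate* is a class of parameters with the same itinerary and the same sequence $(a_t(x_t))_t$. It determines all the correct answers. By the count of faces, each itinerary contains $O(n^{4d})$ candidates.

Suppose a candidate is in a different cell from $\theta$ at $h$ times $t>n/8$. At each of these times its answer differs from the true one with probability $2p(1-p)$, independently. By the Bhattacharyya bound, its likelihood is at least that of $\theta$ with probability at most
$$\big(1-2p(1-p)(1-B)\big)^h,\qquad B=\sum_y\sqrt{W_p(y|0)W_p(y|1)}<1.$$
For large $K$, Lemma 2(ii) and (iii) now give
$$\Pr\left\{\begin{array}{c}\text{some near candidate containing a }\theta'\text{ with }\rho(\theta,\theta')>\delta\\ \text{is at least as likely as }\theta\end{array}\right\}\le\frac2n.\tag{6}$$

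**Proof of (2).** Take $a_t\equiv p$ for all $t$, and output a point of a most likely candidate. By (6), it remains to treat far candidates.

Let $S=\sum_t\imath_{p,p}(X_t;Y_t)$, and condition on the shifts, $X^n$ and $Y^n$. The answers of a far candidate are i.i.d. $\mathrm{Bern}(p)$, except at one time at most. Their law is therefore at most $1/\min\{p,1-p\}$ times the law of an i.i.d. word $\tilde X^n$. A change of measure gives
$$\Pr\Big\{\sum_t\imath_{p,p}(\tilde X_t;y_t)\ge z\Big\}=\mathbb E\big[e^{-S}\mathbb 1\{S\ge z\}\mid Y^n=y^n\big]\le e^{-z}.$$

If $W_p$ is nonsingular, a symbol witnessing this occurs at least $cn$ times in $Y^n$, except with exponentially small probability. Given such a $y^n$, $S$ is a sum of independent bounded terms with total variance at least $cn$. By the Berry–Esseen theorem, every unit interval then has conditional probability $O(n^{-1/2})$. Summing over the intervals $[z+i,z+i+1)$, $i\ge0$, improves the last bound to $ce^{-z}/\sqrt n$.

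In either case, the union bound shows that the error probability is at most
$$\mathbb E\min\{1,cNn^{-\nu_p}e^{-S}\}+\frac3n=\Pr\{S\le\log(cNn^{-\nu_p})+E\}+\frac3n,$$
where $E$ is an independent exponential variable of mean one. Choose $L$ so that
$$\log(cNn^{-\nu_p})=nC+\sqrt{n\mathrm V_p}\,\Phi^{-1}(\varepsilon)-c'.$$
If $\mathrm V_p>0$, the Berry–Esseen theorem bounds the error by $\Phi(\Phi^{-1}(\varepsilon)-c'/\sqrt{n\mathrm V_p})+c/\sqrt n$. If $\mathrm V_p=0$, the error is at most $e^{-c'}+3/n$. For a large constant $c'$, both bounds are below $\varepsilon$. They hold for every $\theta$, so (2) follows. ∎

**Lemma 3.** For the queries above, there is an estimator with the following property. For $z>0$, its error probability is at most $3n/z^2+4/n$ at every $\theta$ such that
$$\sum_tI\big(a_t(x_t(\theta)),\bar a_t\big)\ge L+c\log n+z.$$

*Proof.* Give a candidate $\theta'$ with answers $X'_t$ the score
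$$S(\theta')=\sum_t\imath_{a_t(x_t(\theta')),\bar a_t}(X_t';Y_t).$$
Among the candidates with score at least $\Lambda$, choose a most likely one.

For a far candidate, $\mathbb E\,e^{S(\theta')}\le c$ given the shifts. Indeed, each unshared time contributes a factor of conditional mean at most one. A shared time contributes a bounded factor, because the $a_t$ take finitely many values.

There are at most $n^ce^L$ candidates. So with $\Lambda=L+c\log n$ for a large enough $c$, some far candidate passes the threshold with probability at most $1/n$. By Chebyshev's inequality, the true candidate fails it with probability at most $3n/z^2$. Near candidates are covered by (6). ∎

**Proof of (5).** Let $R=\max\{8,\lceil4/\varepsilon\rceil\}$. Choose $q$ with $I(p,q)>C$, so close to $p$ that $p'=p+R(q-p)\in[0,1]$. Divide the cube into $R$ equal slabs along the first coordinate, and select one uniformly at random. For $t\le n_0=\lfloor T/R\rfloor$, let $a_t=p'$ on that slab and $a_t=p$ elsewhere, so that $\bar a_t=q$. For $t>n_0$, let $a_t\equiv p$.

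Up to time $n_0$, any target meets at most two slabs. It therefore avoids the selected slab with probability at least $1-\varepsilon/2$. In that event the sum in Lemma 3 equals $nC+n_0(I(p,q)-C)$. Apply the lemma with $z=\sqrt{12n/\varepsilon}$. ∎

**Proof of the lower bound in Theorem 3.** Take a random profile with $\Pr\{G_a(s,u)<k\}\le\varepsilon'<\varepsilon$ for all $(s,u)$. Given its realization, set $a_t=a(tv_+,\cdot)$ for $tv_+\le\alpha$, and $a_t\equiv p$ afterwards. Since $nv_+\to\infty$, this choice is admissible for large $n$. For smaller $n$, use arbitrary queries.

Along any path, the integrand of $G_a$ is piecewise constant, and the number of pieces is bounded uniformly in $(s,u)$. Hence, uniformly in $\theta$,
$$\sum_tI\big(a_t(x_t(\theta)),\bar a_t\big)=nC+T\,G_a(s,v/v_+)+O(1).$$
Fix $\eta>0$, and take $L=nC+(k-\eta)T$ and $z=\eta T/2$. Since $T/\sqrt n\to\infty$, Lemma 3 gives an error probability tending to zero, uniformly on the set where $G_a\ge k$. By dominated convergence over the profile, the worst-case error is at most $\varepsilon'+o(1)$. ∎

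### 4.3 Converse

**Proof of (3).** Take a maximal set of parameters with pairwise $\rho$-distances greater than $3\delta$. By Lemma 1(ii), its size is $M\ge c(nv_+)^de^L$.

To send message $i\in[M]$, draw $\theta$ uniformly from the ball of radius $\delta/2$ about the $i$-th point, and transmit its correct answers. Decode to the point nearest to $\hat\theta$. A successful search decodes correctly. Freezing all the randomness therefore gives a channel code with $M$ messages and average error probability at most $\varepsilon$.

Tomamichel and Tan [9, Theorem 1] prove that every such code, over a discrete memoryless channel with positive $\varepsilon$-dispersion $\mathrm V$, has
$$\log M\le nC+\sqrt{n\mathrm V}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1).$$
Here the optimal input is unique, and $\mathrm V=\mathrm V_p>0$ by nonsingularity. Together with (2), this proves (3). ∎

For the remaining bounds, fix the seed and put $q_t=|\mathcal A_t|$. Let $P_\theta$ be the law of $Y^n$, and call the event $\{\rho(\hat\theta,\theta)\le\delta\}$ *success*.

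Suppose the prior has density at most $D$ with respect to $\mu$. Let $(\tilde Q_\theta)$ be any family of output laws with at most $N'$ distinct members. Lemma 1(ii) gives
$$\begin{aligned}\Pr\{\text{success},\,P_\theta(Y^n)\le e^\Lambda\tilde Q_\theta(Y^n)\}&\le De^\Lambda\sum_{y^n}\max_\theta\tilde Q_\theta(y^n)\;\mu\{\theta:\rho(\hat\theta(y^n),\theta)\le\delta\}\\&\le cDN'(nv_+)^{-d}e^{\Lambda-L}.\end{aligned}\tag{7}$$

We let $\tilde Q_\theta$ depend on a coarse version of the path. Put $m=n^{2b+2}$, and divide the cube into *level-$j$ cells* of side $m^{-j}$. Let $a_t^j(x)$ be the fraction of the level-$j$ cell of $x$ that is covered by $\mathcal A_t$. Define
$$g_t^j(x)=I(a_t^j(x),q_t),\qquad Z_j(\theta)=\sum_tg_t^j(x_t(\theta)),\qquad\mathcal E_j=nC-\sum_t\overline{g_t^j}.$$
Let $w_q=\|W_q(\cdot|1)-W_q(\cdot|0)\|_1$. For a random $A\in[0,1]$ with mean $a$, Pinsker's inequality gives
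$$I(a,q)-\mathbb E I(A,q)=\mathbb E\,D(Q_{A,q}\|Q_{a,q})\ge\tfrac12w_q^2\operatorname{Var}A.\tag{8}$$
In particular, $0\le\mathcal E_0\le\mathcal E_1\le\dots\le nC$.

**Lemma 4.** Let $j\ge0$, and let $\theta$ be uniform on a box in $\Theta$ whose side lengths lie between $n^{-b}m^{-j}$ and $m^{-j}$. Then, for $z>0$ and with $c$ independent of $j$ and of the procedure,
$$\Pr\{\text{success}\}\le\Pr\{Z_{j+1}(\theta)\ge L-c(j+1)\log n-z\}+\frac{cn}{z^2}+\frac1n.$$

*Proof.* In (7), take $\tilde Q_\theta=\prod_tQ_{a_t^{j+1}(x_t(\theta)),q_t}$. The volume of the box and the count of faces give $D,N'\le n^{c(j+1)}$. So the right side of (7) is at most $1/n$ for $\Lambda=L-c(j+1)\log n$, with $c$ large enough.

The log-likelihood ratio equals $Z_{j+1}(\theta)+\sum_t\zeta_t$, where
$$\zeta_t=\imath_{a_t^{j+1}(x_t),q_t}(X_t;Y_t)-g_t^{j+1}(x_t).$$
It suffices to show $\mathbb E(\sum_t\zeta_t)^2\le cn$. Given $\theta$, the $\zeta_t$ are independent, and the law of $\zeta_t$ depends only on $x_t$. If $x_t$ is uniform on a level-$(j+1)$ cell, then $\zeta_t$ has mean zero and second moment at most 3.

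For $t\ne t'$, the pair $(s+tv,s+t'v)$ is uniform on a product of $d$ parallelograms. Each has area at least $n^{-2b}m^{-2j}$ and perimeter $O(nm^{-j})$. Tile $\mathbb R^{2d}$ by the grid of mesh $m^{-j-1}$. The map $\ell$ sends each tile isometrically onto a product of two cells.

Tiles inside the product contribute zero to $\mathbb E\zeta_t\zeta_{t'}$. Tiles meeting its boundary have relative volume $O(n^{2b+1}/m)=O(1/n)$. Hence $|\mathbb E\zeta_t\zeta_{t'}|\le c/n$. The same tiling gives $\mathbb E\zeta_t^2\le c$. ∎

We also use the following consequence of Parseval's identity. If $\phi$ is uniform on an interval of length $l$, covering that interval by $\lceil l\rceil$ periods gives
$$\mathbb E\Big|\sum_tc_te^{2\pi it\phi}\Big|^2\le\Big(1+\frac1l\Big)\sum_t|c_t|^2.\tag{9}$$

**Lemma 5.** Under $\mu$, each $x_t$ is uniform on the cube. For bounded functions $h_t$,
$$\operatorname{Var}\sum_th_t(x_t)\le2T\sum_t\operatorname{Var}h_t.$$

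*Proof.* Changing the signs of both $s_i$ and $v_i$ preserves the path. We may therefore take $s$ uniform on $[-1,1]^d$, which proves the first claim.

Expand $h_t(\ell(z))=\sum_{\mathbf k\in\mathbb Z^d}c_{t,\mathbf k}e^{\pi i\mathbf k\cdot z}$. Integrating over $s$ shows that the variance equals
$$\sum_{\mathbf k\ne0}\mathbb E_v\Big|\sum_tc_{t,\mathbf k}e^{\pi it\,\mathbf k\cdot v}\Big|^2.$$
Condition on all coordinates of $v$ except one in which $\mathbf k$ is nonzero. Then $\mathbf k\cdot v/2$ is uniform on an interval of length at least $v_+$. So (9) gives the bound with factor $1+1/v_+\le2/v_+$. The Cauchy–Schwarz inequality gives it with factor $n$. ∎

**Proof of (4).** We first show that
$$\operatorname{Var}g_t^1\le c\big(C-\overline{g_t^1}\big).$$
If $I(q_t,q_t)<C/2$, then $C-\overline{g^1_t}\ge C/2$ and the claim is clear. Otherwise $q_t$, $1-q_t$ and $w_{q_t}$ are bounded away from zero, by compactness. The function $I(\cdot,q_t)$ is concave with values in $[0,\log2]$, so $|I(a,q_t)-I(q_t,q_t)|\le c|a-q_t|$. The claim now follows from (8).

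By Lemma 5, $Z_1$ has mean $nC-\mathcal E_1$ and variance at most $cT\mathcal E_1$ under $\mu$. Thus, for $k>0$,
$$\mu\{Z_1\ge nC+k\}\le\frac{cT\mathcal E_1}{(k+\mathcal E_1)^2}\le\frac{cT}k.$$
Apply Lemma 4 with $j=0$ and the box $\Theta$. If $L\ge nC+k+z+c\log n$, the success probability is at most $cT/k+cn/z^2+1/n$ for every seed. This is below $1-\varepsilon$ when $k$ and $z$ are large multiples of $T$ and $\sqrt n$, respectively. This completes the proof of Theorem 2. ∎

### 4.4 Converse for the Second-Order Coefficient

Assume the hypotheses of Theorem 3, so that $T=1/v_+$ and $\sqrt n\log n=o(T)$. Fix $k>0$, and suppose that for infinitely many $n$ there is a procedure with $L\ge nC+kT$. We convert such a procedure into a random profile and show that $\kappa(\varepsilon+)\ge k$.

Fix a small $\eta\in(0,k)$. Constants $c$ do not depend on $\eta$. The $o(\cdot)$ terms may depend on $\eta$, but they are uniform in the seed and the target. Draw the seed, and independently draw $j$ uniformly from $[J]$, where $J=\lceil\sqrt n\rceil$. Put $r=m^{-j}$ and $\mathcal E=\mathcal E_{j-1}$.

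**Step 1: a bound along every path.** Let $\mathcal N(x)$ be the union of the level-$j$ cell of $x$ and the cells touching it. Define
$$e_t(x)=(4/r)^d\int_{\mathcal N(x)}|g_t^{j+1}(y)-g_t^{j-1}(x)|\,dy,\qquad\mathcal H_t=\{x:e_t(x)>\eta^3\},$$
$$f_t(x)=\begin{cases}g_t^{j-1}(x)+e_t(x)/\eta,&x\notin\mathcal H_t,\\ \max_aI(a,q_t),&x\in\mathcal H_t.\end{cases}$$
The functions $e_t$ and $f_t$ are constant on level-$j$ cells, and $0\le f_t\le1$.

Fix any $\theta=(s,v)\in\Theta$. Let $\theta'$ be uniform on the part of $\Theta$ where $\|s'-s\|_\infty\le r/2$ and $\|v'-v\|_\infty\le r/(2n)$. For each $j$, the procedure succeeds under this prior with probability at least $1-\varepsilon$. Since $J\log n=o(T)$, Lemma 4 with $z=\eta T/2$ gives
$$\Pr\{Z_{j+1}(\theta')\ge nC+(k-\eta)T\}\ge1-\varepsilon-o(1).$$

The point $x_t(\theta')$ lies in $\mathcal N(x_t(\theta))$ and has density at most $(4/r)^d$. So, given the seed and $j$,
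$$\mathbb E\,|g_t^{j+1}(x_t(\theta'))-g_t^{j-1}(x_t(\theta))|\le e_t(x_t(\theta)).$$
Sum over the times with $x_t(\theta)\notin\mathcal H_t$ and apply Markov's inequality. At the other times, use $g_t^{j+1}\le\max_aI(a,q_t)$. It follows that $Z_{j+1}(\theta')\le\sum_tf_t(x_t(\theta))$ with probability at least $1-\eta$. Hence, for every $\theta$,
$$\Pr\Big\{\sum_t\big(f_t(x_t(\theta))-C\big)\ge(k-\eta)T\Big\}\ge1-\varepsilon-\eta-o(1).\tag{10}$$

**Step 2: the corrections are small at most scales.** Entropy is Lipschitz on distributions whose entries are bounded away from zero. Under (R), this gives $|\partial_aI(a,q)|\le cw_q$. Applying (8) in each cell, we obtain
$$\sum_t\|g_t^{i'}-g_t^i\|_2^2\le c(\mathcal E_{i'}-\mathcal E_i)\qquad(i\le i').\tag{11}$$
For each seed, telescoping gives
$$\sum_{i=1}^J\log\frac{T+\mathcal E_{i+1}}{T+\mathcal E_{i-1}}\le2\log n.$$
So with probability at least $1-\eta$, the index $j$ satisfies
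$$\mathcal E_{j+1}-\mathcal E_{j-1}\le\frac{4(T+\mathcal E)\log n}{\eta\sqrt n}.$$
Call such a $j$ *good*.

Outside a set of points $x$ of measure $2d/m$, the set $\mathcal N(x)$ lies in the level-$(j-1)$ cell of $x$. Therefore $\|e_t\|_1\le c\|g_t^{j+1}-g_t^{j-1}\|_1+c/m$. For good $j$, (11) and the Cauchy–Schwarz inequality give
$$\sum_t\|e_t\|_1\le c\sqrt{(T+\mathcal E)\,\eta^{-1}\sqrt n\log n}+c=o(T+\mathcal E).\tag{12}$$
We also note that $\|f_t-g_t^{j-1}\|_2^2\le\|f_t-g_t^{j-1}\|_1\le\eta^{-3}\|e_t\|_1$.

**Step 3: realizing the bound by query densities.** Since $\gamma\ne0$, the map $a\mapsto I(a,p)-C$ has a smooth local inverse $\psi$ on some interval $[-h_0,h_0]$. It satisfies $\psi(h)=p+h/\gamma+O(h^2)$. Moreover, $I(a,q)$ is Lipschitz in $q$, uniformly in $a$. So for any step function $h$ with $|h|\le h_0$, the density $a=\psi\circ h$ satisfies
$$I(a(x),\bar a)-C\ge h(x)-c\big(|\bar h|+\|h\|_2^2\big).\tag{13}$$

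We now define densities $a_{t,\xi}$ for $t\in[n]$ and $\xi\in[0,1)$. Write
$$F_{t,\xi}(x)=I(a_{t,\xi}(x),\bar a_{t,\xi})-C.$$
Let $\chi\in(0,h_0)$ be a small constant, fixed below. If $j$ is not good, take $a_{t,\xi}\equiv p$. If $j$ is good, there are two cases.

*Case $\mathcal E\le2kT/\chi$.* For $\xi<1-\eta$, let $a_{t,\xi}$ equal $a_t^{j-1}$ off $\mathcal H_t$, and a maximizer of $I(\cdot,q_t)$ on $\mathcal H_t$. Its mean is within $\eta^{-3}\|e_t\|_1$ of $q_t$. For $\xi\ge1-\eta$, use the density in (13) with $h=\eta^{-2}e_t\mathbb 1_{\mathcal H_t^c}$, which is at most $\eta\le h_0$. Then
$$\int_0^1F_{t,\xi}(x)\,d\xi\ge(1-\eta)(f_t(x)-C)-c\eta^{-3}\|e_t\|_1.$$
By (12), the last terms sum to $o(T)$.

*Case $\mathcal E>2kT/\chi$.* For all $\xi$, use the density in (13) with $h=\chi(f_t-\bar f_t)$. By (11), (12) and the note following (12),
$$\sum_t\bar f_t=nC-\mathcal E+o(\mathcal E),\qquad\sum_t\operatorname{Var}f_t\le c\,\mathcal E.$$
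On the event in (10), it follows that
$$\sum_tF_{t,\xi}(x_t(\theta))\ge\chi(1-o(1))\mathcal E-c\chi^2\mathcal E\ge\chi\mathcal E/2\ge kT,$$
provided $\chi$ is small enough.

Combining the two cases, for every $\theta\in\Theta$ we have, with probability at least $1-\varepsilon-2\eta-o(1)$,
$$\int_0^1\sum_tF_{t,\xi}(x_t(\theta))\,d\xi\ge(1-\eta)(k-\eta)T-o(T).\tag{14}$$

**Step 4: passing to continuous time.** Independently draw $\sigma$ uniformly from $[0,n]$ and $\lambda$ uniformly from $[1-\eta,1]$. Define a profile on $[0,3nv_+]$ that equals $a_{t,\xi}$ at time $v_+(\sigma+\lambda(t+\xi))$ and equals $p$ at all other times. It is a step function.

Fix any $(s,u)$ and put $v=v_+u$. Let $H_{t,\xi}(z)=F_{t,\xi}(\ell(s+zv))$ for $z\in[0,3n]$, and let it vanish elsewhere. The gain is
$$G(s,u)=\frac\lambda T\int_0^1\sum_tH_{t,\xi}(\sigma+\lambda(t+\xi))\,d\xi.$$
The sequence $t\mapsto\ell(s+(\sigma+\lambda t)v)$ is the path of a parameter in $\Theta$, and this parameter is independent of the seed and $j$. So (14) applies to $\int_0^1\sum_tH_{t,\xi}(\sigma+\lambda t)\,d\xi$. It remains to bound
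$$D_\xi=\sum_t\big[H_{t,\xi}(\sigma+\lambda(t+\xi))-H_{t,\xi}(\sigma+\lambda t)\big].$$
Extend the integral over $\sigma$ to $\mathbb R$, apply Plancherel's theorem, and then use (9) with $\phi=\lambda\omega$:
$$\begin{aligned}\mathbb E_{\sigma,\lambda}D_\xi^2&\le\frac1n\int\min\{4,4\pi^2\omega^2\}\;\mathbb E_\lambda\Big|\sum_t\widehat H_{t,\xi}(\omega)e^{2\pi i\omega\lambda t}\Big|^2d\omega\\&\le\frac1n\int\min\{4,4\pi^2\omega^2\}\Big(1+\frac1{\eta|\omega|}\Big)\sum_t|\widehat H_{t,\xi}(\omega)|^2\,d\omega\le\frac{cn}\eta.\end{aligned}$$
The last step uses $\int H_{t,\xi}^2\le3n$. Since $\sqrt n=o(T)$, we get $\int_0^1D_\xi\,d\xi=o(T)$ in probability, uniformly in $(s,u)$.

Taking one sufficiently large $n$ now gives a random profile which shows that
$$\kappa(\varepsilon+3\eta)\ge(1-\eta)^2(k-\eta)-\eta.$$
Letting $\eta\to0$ proves the upper bound in Theorem 3.

Finally, (5) and this upper bound, applied at error probability $\varepsilon/2$, give $\kappa(\varepsilon)>0$. Likewise, (4) and the lower bound, applied at $(1+\varepsilon)/2$, give $\kappa(\varepsilon)<\infty$. ∎

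### 4.5 Proof of Proposition 4

The error probability is at most $\varepsilon$ at almost every $\theta$. Let $M(\theta)\ge0$ and $\Sigma(\theta)^2$ be the conditional mean and variance of $S=\sum_t\imath_{q_t,q_t}(X_t;Y_t)$. Given $\theta$, the terms of $S$ are independent and bounded.

Fix $z>\Phi^{-1}(\varepsilon)$, and put $\Gamma=M+z\Sigma+n^{1/3}$. Use the Berry–Esseen theorem if $\Sigma\ge n^{1/4}$, and Chebyshev's inequality otherwise. Uniformly in $\theta$, this gives
$$\Pr\{S>\Gamma\mid\theta\}\le1-\Phi(z)+o(1).$$

Let $U(q)=\mathbb E\operatorname{Var}[\imath_{q,q}(X;Y)\mid X]$, so that $U(p)=\mathrm V_p-\gamma^2p(1-p)$. Since $p$ is the only maximizer, for each $\eta>0$ there is a constant $c_\eta$ with $U(q)\le U(p)+\eta+c_\eta(C-I(q,q))$. By Jensen's inequality,
$$\mathbb E_\mu\Gamma\le nC-\mathcal E_0+z\sqrt{n(U(p)+\eta)}+z\sqrt{c_\eta\mathcal E_0}+n^{1/3}\le nC+z\sqrt{n(U(p)+\eta)}+o(\sqrt n).$$

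By Markov's inequality, the set $\{\Gamma\le\mathbb E_\mu\Gamma+1\}$ has $\mu$-measure at least $1/(cn)$. Because the queries are nonrandom, we may take the prior to be uniform on this set. Apply (7) with $\tilde Q_\theta=\prod_tQ_{q_t,q_t}$ and $\Lambda=\mathbb E_\mu\Gamma+1$. We obtain
$$\Phi(z)-\varepsilon-o(1)\le n^ce^{\Lambda-L},$$
so $L\le\Lambda+O(\log n)$. Let $\eta\to0$ and $z\downarrow\Phi^{-1}(\varepsilon)$. ∎

## 5. Conclusion

The maximal speed affects the optimal resolution in two ways. For nonsingular measurement-independent noise, it costs only $d\log(nv_+)$. Under (R), slow motion gives a gain of $\kappa(\varepsilon)/v_+$, which dominates the Gaussian term.

Several questions remain open. For measurement-dependent noise and speeds of order $n^{-1/2}$ or more, we bound the $\sqrt n$ term but do not determine its coefficient. We have no closed form for $\kappa$ and no proof that it is continuous. We also do not know whether the $\log\log n$ term in (2) is necessary.
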